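\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{tr}
\newcommand*{\T}{\mathsf{T}}

\title{On Sparsity and Acyclicity for Learning Linear DAGs:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enforcing acyclicity is a main obstacle in learning Directed Acyclic Graphs (DAGs) from data. Ng, Ghassami, and Zhang showed that for linear Gaussian models it can be unnecessary: if the true DAG has no triangles and generalized faithfulness holds, a sparsity penalized likelihood, optimized over all directed graphs, asymptotically selects a DAG equivalent to the truth. Their proof is a case analysis that draws on virtual edges, conditional independence in cyclic graphs, and reducibility of cycles. In this paper, we give a short proof that needs none of these. A regression of one variable on another shows that certain paths in the estimate force edges in the true graph. Counting edges then excludes cycles of length two, and the last vertex of any other cycle would lie in a triangle. The proof is self-contained and also covers the companion results for graphs with triangles. As supplements, we verify that one of the original assumptions always holds and treat the estimator computed from samples.
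\end{abstract}

\section{Introduction}
Directed Acyclic Graphs (DAGs) describe how a joint distribution factorizes, and estimating one from observations is a basic task in statistics and machine learning. Constraint-based methods approach it through conditional independence tests \citep{Spirtes2001}. Score-based methods trade fit against complexity, traditionally by a discrete search over equivalence classes or orderings \citep{Chickering2002,Raskutti2018}.

\citet{Zheng2018} replaced the discrete search by continuous optimization under an exact acyclicity constraint. \citet{Ng2020} then showed that, with a Gaussian likelihood, penalties for edges and for cycles are enough. Their main theorem goes further: when the true skeleton has no triangles, the edge penalty alone forces the estimate to be acyclic. The analysis builds on the equivalence theory of \citet{Ghassami2020}. Other works study the dimension and equivalence of cyclic models \citep{Amendola2020,Johnson2025}, the inconsistency of the $\ell_1$ surrogate for the edge count \citep{Jin2024}, and consistency in the presence of cycles and latent variables \citep{Khorasani2026}. To our knowledge, the original proof has remained the only proof of the acyclicity theorem.

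In this work, we show that the theorem requires no theory of cyclic models. It is enough to look at distributions in which at most two edge weights are nonzero. The paper contributes the following:
\begin{itemize}
\item We prove Theorem 1 of \citet{Ng2020} from its original assumptions, using only linear regression and an edge count. Their Theorem 2 and Corollary 1 are obtained along the way.
\item We derive equality of the two distribution sets, which is stronger than the quasi equivalence in the original statements.
\item We add two supplements on which the main proof does not depend. Their assumption relating edge counts to constraints holds automatically, and the results hold with probability tending to one for the usual penalty rates.
\end{itemize}
Section \ref{sec:background} fixes the model and the estimator, and Section \ref{sec:results} states the results. Section \ref{sec:argument} presents the argument and compares it with the original one, and Section \ref{sec:conclusion} concludes. Appendices \ref{app:lemmas} and \ref{app:theorems} contain the entire proof.

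\section{Background}\label{sec:background}
\subsection{Linear Gaussian Model}
A directed graph $G$ has vertices $1,\dots,d$, edge set $E(G)$, and no self-loops. It may contain both $a\to b$ and $b\to a$, which count as two edges and form a \emph{2-cycle}. Two vertices are \emph{adjacent} if some edge joins them. Cycles are always directed.

The model is $X=B^\T X+N$ with $N\sim\mathcal N(0,\Omega)$, where $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ is positive definite, $B$ has zero diagonal, and $I-B$ is invertible. The graph of $B$ has the edge $a\to b$ when $B_{ab}\neq0$. We identify the distribution of $X$ with its precision matrix $\Theta=(I-B)\Omega^{-1}(I-B)^\T$, whose off-diagonal entries are
\begin{equation}\label{eq:entry}
\Theta_{ab}=-\frac{B_{ab}}{\sigma_b^2}-\frac{B_{ba}}{\sigma_a^2}+\sum_{c\neq a,b}\frac{B_{ac}B_{bc}}{\sigma_c^2}.
\end{equation}
The \emph{distribution set} $\Theta(G)$ consists of all such matrices with $B$ supported in $E(G)$. Edges of $G$ may receive weight zero \citep[Definition 2]{Ghassami2020}. The data come from parameters $(B^*,\Omega^*)$ with precision matrix $\Theta^*$, and the graph $G^*$ of $B^*$ is a DAG.

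\subsection{The Penalized Likelihood Method}\label{sec:estimator}
\citet{Ng2020} minimize, over all directed graphs, the score
\[
\mathcal L(B;\mathbf x)+R_{sparse}(B)+R_{DAG}(B).
\]
Here $\mathcal L$ is the average negative log-likelihood of the sample $\mathbf x$, minimized over $\Omega$. The term $R_{sparse}$ is a strictly increasing function of the number of edges $\|B\|_0$. The term $R_{DAG}$, when it is used, is zero on DAGs and positive elsewhere.

Their asymptotic analysis concerns the limit in which the likelihood dominates the penalties \citep[Appendix B]{Ng2020}. Accordingly, an \emph{asymptotic output} is the graph $\hat G$ of a matrix $\hat B$ that has the least penalty among all pairs $(B,\Omega)$ generating $\Theta^*$. Proposition \ref{prop:sample} treats the sample estimator directly.

\section{Asymptotic Guarantees of Sparsity and DAG Penalties}\label{sec:results}
We first recall the assumptions and results of \citet{Ng2020}, keeping their numbering, and then state the two supplements.

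\subsection{General Linear Gaussian Case}
A \emph{hard constraint} of $G$ is a condition on the precision matrix that holds throughout $\Theta(G)$ and whose solution set has Lebesgue measure zero \citep{Ghassami2020}. We write $H(G)$ for the set of these conditions. The only ones we construct are nontrivial polynomial equations with rational coefficients.

\begin{definition}[Equivalence \citep{Ghassami2020}]
Two directed graphs are distribution equivalent if their distribution sets coincide. They are quasi equivalent if these sets overlap in positive Lebesgue measure, taken over the free parameters that describe them.
\end{definition}
Distribution equivalence implies quasi equivalence, since the overlap is then the whole set.

\begin{assumption}[G-faithfulness]\label{as:faith}
The hard constraints satisfied by $\Theta^*$ are exactly those in $H(G^*)$.
\end{assumption}

\begin{assumption}\label{as:edges}
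For every directed graph $G$:
(a) if $H(G)\subsetneq H(G^*)$, then $|E(G)|>|E(G^*)|$;
(b) if $H(G)\subseteq H(G^*)$, then $|E(G)|\ge|E(G^*)|$.
\end{assumption}

\begin{assumption}[Triangle Assumption]\label{as:triangle}
No three vertices of $G^*$ are pairwise adjacent.
\end{assumption}
Assumption \ref{as:edges} is the original one in contrapositive form. The main theorem says that acyclicity need not be imposed at all.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:faith}--\ref{as:triangle}, with the sparsity penalty alone, every asymptotic output $\hat G$ is a DAG with $\Theta(\hat G)=\Theta(G^*)$. In particular, $\hat G$ is quasi equivalent to $G^*$.
\end{theorem}
When $G^*$ has triangles the output may be cyclic, but its size is still correct.

\begin{theorem}\label{thm:edges}
Under Assumptions \ref{as:faith} and \ref{as:edges}, with the sparsity penalty alone, every asymptotic output has $|E(G^*)|$ edges.
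\end{theorem}
The DAG penalty therefore only has to break ties.

\begin{corollary}\label{cor:dag}
Under Assumptions \ref{as:faith} and \ref{as:edges}, with both penalties, every asymptotic output $\hat G$ is a DAG with $\Theta(\hat G)=\Theta(G^*)$. In particular, $\hat G$ is quasi equivalent to $G^*$.
\end{corollary}
All three statements are proved in Appendix \ref{app:theorems}.

\subsection{With Polynomial Constraints}
For the two supplements we adopt the usual algebraic reading of hard constraints: $H(G)$ is exactly the set of nontrivial polynomial equations with rational coefficients that hold on $\Theta(G)$.

\begin{prop}\label{prop:dimension}
Assumption \ref{as:edges} holds for every DAG $G^*$.
\end{prop}
The proof, in Appendix \ref{app:dimension}, is a standard dimension count. It makes precise the intuition that \citet{Ng2020} offer for the assumption. See \citep{Amendola2020,Khorasani2026} for dimension and irreducibility in larger model classes.

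\begin{prop}\label{prop:sample}
Fix $d$ and take $n$ i.i.d.\ samples. Let $R_{sparse}(B)=\lambda_n\|B\|_0$ with $\lambda_n\to0$ and $n\lambda_n\to\infty$. When the DAG penalty is used, let $R_{DAG}(B)=\gamma_nh(B)$ with $h(B)=\Tr(e^{B\circ B})-d$ and $n\gamma_n\to\infty$. Then, under their respective assumptions and with probability tending to one, the conclusions of Theorems \ref{thm:main} and \ref{thm:edges} and Corollary \ref{cor:dag} hold for the graph of every $B$ that scores no worse than $B^*$.
\end{prop}
This includes every global minimizer. The proof is in Appendix \ref{app:sample}. Its first half is the usual consistency argument for information criteria, and \citet{Khorasani2026} prove a corresponding statement that allows latent variables.

\section{Shortcuts: A Regression-Based Argument}\label{sec:argument}
\subsection{Paths with One or Two Edges}
Let $D$ be a DAG, with vertices numbered so that every edge points from a smaller to a larger index. For a positive definite $\Theta$ and $a<b$, let $\beta_{ab}(\Theta)$ be the coefficient of $X_a$ in the linear regression of $X_b$ on $X_1,\dots,X_{b-1}$. The first lemma is the classical description of a DAG model by successive regressions \citep{Wermuth1980,Raskutti2018}.

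\begin{lemma}\label{lem:regression}
The equations $\beta_{ab}=0$, for $a<b$ nonadjacent in $D$, are hard constraints of $D$, and their positive definite solutions form $\Theta(D)$. Hence two DAGs with the same hard constraints have the same distribution set.
\end{lemma}
The second lemma turns paths of a possibly cyclic graph into edges of $D$.

\begin{lemma}[Shortcut]\label{lem:shortcut}
Let $G$ be a directed graph with $H(D)\subseteq H(G)$, and let $a\neq b$. If $G$ contains $a\to b$, or contains $a\to v\to b$ with $v>\max(a,b)$, then $a$ and $b$ are adjacent in $D$.
\end{lemma}
Both lemmas are proved in Appendix \ref{app:lemmas}. We apply them with $D=G^*$ and $G=\hat G$. By the one-edge case, the ends of a true edge cannot have a common child in $\hat G$, as this would create a triangle. Formula \eqref{eq:entry} then obliges $\hat G$ to spend one edge on each true edge, and none is left for a 2-cycle. The two-edge case, applied at the largest vertex of a cycle, finishes the proof.

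\subsection{Connection with the Original Proof and Earlier Work}
The proof of \citet[Appendix B]{Ng2020} starts by deriving $H(\hat G)=H(G^*)$. We keep this step, together with their deduction of Theorem \ref{thm:edges} and their use of the DAG penalty to break ties. The proofs differ in how acyclicity and equivalence are reached.

For acyclicity, they compare the graphs through real and virtual adjacencies in the sense of \citet{Richardson1996}, choose a cycle with no smaller cycle on its vertices, and treat lengths two, three, and more than three separately. Long cycles require a conditional dependence statement in the cyclic graph. Length two divides again, according to whether the incoming adjacencies are absent, real, or virtual, and the first subcase invokes a reduction from \citet{Ghassami2020}. In our proof an edge count replaces all three subcases, and one application of Lemma \ref{lem:shortcut} handles every remaining cycle. The largest vertex plays the role of the v-structure in their argument for long cycles.

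For equivalence, they pass directly from equal hard constraints to quasi equivalence. For cyclic graphs this step needs justification, because distribution sets are also subject to inequalities. Indeed, \citet{Khorasani2026} isolate it as a separate overlap condition, which they show to hold generically. We prove acyclicity first, after which Lemma \ref{lem:regression} suffices.

The individual ingredients have classical precedents. Switching off edges away from a chosen path is familiar from completeness proofs for d-separation \citep{Geiger1988}, and restriction to subgraphs was used to study distribution equivalence by \citet{Nowzohour2017}. Lemma \ref{lem:shortcut} is an analogue of the fill-in rule of Gaussian elimination \citep{Rose1976}. Formula \eqref{eq:entry} is the standard link between the precision matrix and the moral graph; see, e.g., \citep{Loh2014}.

\section{Conclusion}\label{sec:conclusion}
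We gave an elementary proof that a sparsity penalized Gaussian likelihood recovers a triangle-free DAG up to equivalence without any acyclicity constraint. The triangle assumption enters twice, once against 2-cycles and once against longer cycles. Both uses are needed: the complete DAG on three vertices is distribution equivalent to $1\rightleftarrows2\leftarrow3$ \citep[Example 1]{Ghassami2020} and quasi equivalent to a directed 3-cycle \citep[Appendix A]{Ng2020}. Like the original results, ours concern global optima under an edge-count penalty. They give no guarantee for the $\ell_1$ surrogate or for local optimization.

\appendix

\section{Proofs of Lemmas \ref{lem:regression} and \ref{lem:shortcut}}\label{app:lemmas}

\subsubsection*{Proof of Lemma \ref{lem:regression}.}
In a model on $D$, the noise $N_b$ is independent of $X_1,\dots,X_{b-1}$. The structural equation for $X_b$ is therefore its regression on these variables, so $\beta_{ab}=B_{ab}$, which vanishes for nonadjacent pairs. Conversely, for any positive definite $\Theta$, the successive regressions have independent Gaussian residuals with positive variances. They thus form a model generating $\Theta$, and this model is supported on $D$ when the equations hold. By Cramer's rule, $\beta_{ab}=0$ amounts to a polynomial equation in $\Theta$ with integer coefficients. It is nontrivial because the single edge $a\to b$ can violate it, so it is a hard constraint of $D$.

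If two DAGs have the same hard constraints, the distributions of each satisfy the equations of the other, so their distribution sets coincide. \qed

\subsubsection*{Proof of Lemma \ref{lem:shortcut}.}
Give weight one to the edges of the path and weight zero to all other edges of $G$, and take $\Omega=I$. Then $X_a=N_a$, and $X_b$ is $N_a+N_b$ or $N_a+N_v+N_b$. Every other variable of index at most $\max(a,b)$ equals its own noise, and these variables are jointly independent of $(X_a,X_b)$. Since $\operatorname{Cov}(X_a,X_b)=1$, regressing the later of $X_a,X_b$ on its predecessors gives the earlier one a nonzero coefficient. The vanishing of this coefficient is thus not in $H(G)$, and hence not in $H(D)$. By Lemma \ref{lem:regression}, $a$ and $b$ are adjacent in $D$. \qed

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:edges} and Corollary \ref{cor:dag}}\label{app:theorems}
We begin as in \citep{Ng2020}. A graph $G$ that generates $\Theta^*$ has $H(G)\subseteq H(G^*)$ by Assumption \ref{as:faith}, and so has at least $|E(G^*)|$ edges by Assumption \ref{as:edges}(b). Thus $B^*$ minimizes each penalty separately among the matrices generating $\Theta^*$, and $\hat B$ must do the same for each penalty in use. With Assumption \ref{as:edges}(a), this gives
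\begin{equation}\label{eq:key}
|E(\hat G)|=|E(G^*)|\qquad\text{and}\qquad H(\hat G)=H(G^*).
\end{equation}

\subsubsection*{Proof of Theorem \ref{thm:main}.}
Number the vertices in a topological order of $G^*$. By \eqref{eq:key}, Lemma \ref{lem:shortcut} applies with $D=G^*$ and $G=\hat G$. In particular, vertices adjacent in $\hat G$ are adjacent in $G^*$.

Let $a\to b$ be an edge of $G^*$. Giving this edge alone a nonzero weight makes $\Theta_{ab}\neq0$, so the equation $\Theta_{ab}=0$ is not in $H(G^*)=H(\hat G)$. By \eqref{eq:entry}, the vertices $a$ and $b$ are adjacent in $\hat G$ or have a common child in $\hat G$. A common child would form a triangle with $a$ and $b$ in $G^*$, so they are adjacent in $\hat G$. Thus each of the $|E(G^*)|$ adjacent pairs of $G^*$ carries an edge of $\hat G$. By \eqref{eq:key} this uses up all edges of $\hat G$, so $\hat G$ has no 2-cycle.

Suppose that $\hat G$ has a cycle. Let $v$ be its largest vertex, and let $a\to v\to b$ be the edges of the cycle at $v$. As there are no 2-cycles, $a\neq b$. By Lemma \ref{lem:shortcut}, the vertices $a,v,b$ are pairwise adjacent in $G^*$, contradicting Assumption \ref{as:triangle}.

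Hence $\hat G$ is a DAG, and $\Theta(\hat G)=\Theta(G^*)$ by \eqref{eq:key} and Lemma \ref{lem:regression}. \qed

\subsubsection*{Proof of Theorem \ref{thm:edges} and Corollary \ref{cor:dag}.}
Theorem \ref{thm:edges} is the first equality in \eqref{eq:key}. If the DAG penalty is used, we saw that $\hat B$ minimizes it, so $\hat G$ is a DAG. Then \eqref{eq:key} and Lemma \ref{lem:regression} give $\Theta(\hat G)=\Theta(G^*)$. \qed

\section{Proof of Proposition \ref{prop:dimension}}\label{app:dimension}
We use one standard fact: if an integral domain is finitely generated over a field, then its quotient by a nonzero prime ideal has strictly smaller transcendence degree \citep[Theorem I.1.8A]{Hartshorne1977}.

Let $A_G$ be the ring of polynomials over $\mathbb Q$ in the entries of $\Theta$, modulo those vanishing on $\Theta(G)$. On $\Theta(G)$ these entries are polynomials in the edge weights and inverse noise variances, which range over a nonempty open subset of $\mathbb R^{d+|E(G)|}$. So $A_G$ embeds in a polynomial ring in $d+|E(G)|$ variables, and is a domain of transcendence degree $t(G)\le d+|E(G)|$. For the DAG $G^*$ equality holds, because its weights and variances are regression coefficients and residual variances, hence rational functions of $\Theta$.

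If $H(G)\subseteq H(G^*)$, then $A_{G^*}$ is a quotient of $A_G$ by a prime ideal, and
\[
d+|E(G^*)|=t(G^*)\le t(G)\le d+|E(G)|.
\]
This is part (b). If the inclusion is strict, the ideal is nonzero and the first inequality is strict, which is part (a). \qed

\section{Proof of Proposition \ref{prop:sample}}\label{app:sample}
Write $m=|E(G^*)|$, let $\|\cdot\|$ be the spectral norm, and put $\gamma_n=0$ if the DAG penalty is absent. There are finitely many graphs, so we can fix $\delta>0$ such that the open ball $U$ of symmetric matrices of radius $2\delta$ around $\Theta^*$ contains only positive definite matrices and meets $\Theta(G)$ only if $\Theta^*$ lies in the closure of $\Theta(G)$. Polynomial equations pass to the closure, so Assumptions \ref{as:faith} and \ref{as:edges} give
\begin{equation}\label{eq:near}
\Theta(G)\cap U\neq\emptyset\quad\Longrightarrow\quad H(G)\subseteq H(G^*)\ \text{ and }\ |E(G)|\ge m.
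\end{equation}

For $n\ge d$ the sample second moment matrix $S_n$ is almost surely positive definite. Up to a term depending only on the data, the average negative log-likelihood of $\Theta$ is
\[
\ell_n(\Theta)=\frac12\sum_{i=1}^d(\mu_i-1-\log\mu_i)\ge0,
\]
where the $\mu_i$ are the eigenvalues of $S_n^{1/2}\Theta S_n^{1/2}$. At $\Theta^*$ the central limit theorem gives $\mu_i=1+O_P(n^{-1/2})$, so $\varepsilon_n:=\ell_n(\Theta^*)=O_P(1/n)$. If $B$ scores no worse than $B^*$, and $\Theta$ is generated by $B$ with its optimal $\Omega$, then
\begin{equation}\label{eq:compare}
\ell_n(\Theta)+\lambda_n\|B\|_0+\gamma_nh(B)\le\varepsilon_n+\lambda_nm.
\end{equation}
The following statements hold simultaneously for all such $B$, with probability tending to one.

Since $\varepsilon_n<\lambda_n$, inequality \eqref{eq:compare} gives $\|B\|_0\le m$ and $\ell_n(\Theta)\le(m+1)\lambda_n$. The second bound forces all $\mu_i$ to approach one uniformly. As $S_n^{-1}\to\Theta^*$ in probability, we get $\|\Theta-\Theta^*\|<\delta$. By \eqref{eq:near} and Assumption \ref{as:edges}(a), the graph of $B$ satisfies \eqref{eq:key}, which is all that the proofs of Theorems \ref{thm:main} and \ref{thm:edges} use about $\hat G$.

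For Corollary \ref{cor:dag} it remains to show acyclicity. Write $\Theta=QQ^\T$ with $Q=(I-B)\Omega^{-1/2}$, so that $\|Q\|^2\le M:=\|\Theta^*\|+\delta$. Fix $c\in(0,1)$ with $3Mc<\delta$. If $0<|B_{ab}|\le c$, deleting this edge changes $Q$ in norm by $|B_{ab}|Q_{bb}\le c\sqrt M$, and so changes $\Theta$ by at most $3Mc$. A graph with $m-1$ edges would then generate a point of $U$, contrary to \eqref{eq:near}. So all nonzero weights exceed $c$ in absolute value, and a cycle would force $h(B)\ge c^{2d}/d!$. But \eqref{eq:compare} with $\|B\|_0=m$ gives $h(B)\le\varepsilon_n/\gamma_n$, which tends to zero in probability. Hence the graph of $B$ is a DAG, and Lemma \ref{lem:regression} completes the proof. \qed

\end{document}
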